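# Learning High-dimensional Gaussians under Unknown Piecewise-Linear Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a $d$-dimensional Gaussian whose coordinates are missing not at random, when the mean, the covariance and the missingness rule are all unknown. The visibility of each coordinate is an arbitrary, possibly randomized, function of $k$ unknown linear thresholds. These may involve the whole sample as well as latent variables, and an arbitrary known self-censoring set may be imposed on top. We assume that each pair of coordinates is seen with probability at least $\alpha$.

(i) **[Algorithm]** For every fixed $k$, the Gaussian can be learned to total variation distance $\varepsilon$ in polynomial time. The time and sample complexity are $(d\kappa/\alpha\varepsilon)^{2^{O(k^3)}}$, where $\kappa$ is the condition number. No convexity, anchoring or general position is assumed.

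(ii) **[Lower bounds]** The exponent must be exponential in $k$: even with identity covariance, $(d/\varepsilon)^{2^{\Omega(k)}}$ samples are needed. If quadratic thresholds are allowed, no number of samples suffices.

## 1 INTRODUCTION

Whether a measurement is recorded often depends on quantities that the analyst never sees. A laboratory test may be ordered only if one risk score is high and another lies in a certain range, while neither the scores nor the cutoffs appear in the data. Such data are *missing not at random* (MNAR). In high dimensions each coordinate may follow its own rule, and there may be no complete records at all.

Bhattacharyya, Daskalakis, Gouleakis and Wang [BDGW25] gave efficient algorithms for Gaussian data in two MNAR models.

- Under *self-censoring*, $y_i$ is seen when it lies in a known set $S_i$. They learn the mean and covariance if every pair of coordinates is seen often enough.
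- Under *linear thresholding*, $y_i$ is seen when $\mathbf y$ lies in one known halfspace. They learn the mean, given the covariance and an always-observed "anchoring" set of coordinates. They leave unknown covariance open.

Both results need the rule to be known. Some knowledge is necessary, because an unrestricted rule can disguise one Gaussian as another. We show that it is enough to know that the rule for each coordinate is piecewise linear with boundedly many pieces.

### 1.1 OUR CONTRIBUTIONS

#### 1.1.1 DISTRIBUTION LEARNING UNDER $k$-THRESHOLD MISSINGNESS

Let $\mathbf y\sim\mathcal N(\mu^*,\Sigma^*)$ in $\mathbb R^d$, with $d\ge2$ and $\Sigma^*\succ0$. A *$k$-threshold missingness model* consists of:

- score vectors $\mathbf z_1,\dots,\mathbf z_d\in\mathbb R^k$ such that $(\mathbf y,\mathbf z_1,\dots,\mathbf z_d)$ is a possibly degenerate Gaussian vector;
- a random seed $\omega$, independent of this vector;
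- functions $B_1,\dots,B_d$ with values in $\{0,1\}$, and Borel sets $S_1,\dots,S_d\subseteq\mathbb R$.

The learner observes $(\mathbb S,\mathbf y_{\mathbb S})$, where
$$\mathbb S=\{i:\ y_i\in S_i\ \text{ and }\ B_i(\mathbf 1[\mathbf z_i\le0],\omega)=1\}$$
and the indicator is taken entrywise. The learner has membership oracles for the sets $S_i$, which may all be $\mathbb R$. The scores and the seed are not observed. Their laws and the functions $B_i$ are unknown.

Taking $B_i\equiv1$ gives self-censoring. Taking the single score $\mathbf v_i^\top\mathbf y-b_i$ gives linear thresholding. Larger $k$ covers unknown polytopes and their complements, decision trees with $k$ oblique splits, and unknown unions of intervals applied to noisy scores. Any of these may be combined with an arbitrary independent mask.

**Assumption 1.1.** For all $i\ne j$, $\Pr[i,j\in\mathbb S]\ge\alpha$.

This is the assumption of [BDGW25] for self-censoring. It cannot simply be dropped: if the seed reveals one coordinate at a time, the correlations leave no trace in the data.

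Let $\kappa\ge1$ satisfy $\Sigma^*\succeq\kappa^{-1}\operatorname{diag}(\Sigma^*)$. The condition number of $\Sigma^*$ is a valid choice. Write $\sigma_i^2=\Sigma^*_{ii}$.

**Theorem 1.2.** *There is an algorithm with the following guarantee. Given $k\ge1$, $\alpha$, $\kappa$, $\varepsilon,\delta\in(0,1/2]$, and samples from a $k$-threshold model satisfying Assumption 1.1, it uses*
$$\left(\frac{d\kappa}{\alpha\varepsilon}\right)^{2^{O(k^3)}}\log\frac1\delta$$
*samples, oracle queries and time. With probability at least $1-\delta$, its output satisfies*
$$\mathrm{d_{TV}}\big(\mathcal N(\hat\mu,\hat\Sigma),\mathcal N(\mu^*,\Sigma^*)\big)\le\varepsilon.$$
*For the entrywise guarantees $|\hat\mu_i-\mu_i^*|\le\varepsilon\sigma_i$ and $|\hat\Sigma_{ij}-\Sigma^*_{ij}|\le\varepsilon\sigma_i\sigma_j$, it needs only $(\kappa/\alpha\varepsilon)^{2^{O(k^3)}}\log(d/\delta)$ samples.*

The bound is uniform over rules. Thresholds may be nearly parallel, may coincide, or may lie far in the tails. Up to the degree of the polynomial, the theorem contains both main theorems of [BDGW25] and the case they left open.

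#### 1.1.2 LOWER BOUNDS

In both results below, $\Sigma^*=I$, every $S_i=\mathbb R$, the scores are functions of $\mathbf y$ alone, and Assumption 1.1 holds with $\alpha=1/9$.

**Theorem 1.3.** *For each $k\ge6$ there are $c_k,d_k>0$ such that the following holds for $d\ge d_k$ and $\varepsilon\le1$. An estimator that achieves $\|\hat\mu-\mu^*\|\le\varepsilon$ with probability $2/3$ in every such $k$-threshold model needs at least $c_k(d/\varepsilon^2)^{\nu}$ samples, where $\nu=2^{\lfloor k/2\rfloor-1}$. For rules that use no seed, the same holds with $\nu=2\lfloor(k-2)/4\rfloor$.*

Together, Theorems 1.2 and 1.3 show that the optimal exponent is $2^{k^{\Theta(1)}}$.

**Theorem 1.4.** *If the scores may be quadratic polynomials of $\mathbf y$, there are two such models, with $d=6$, $k=4$ and no seed, whose means are at distance $1$ and whose observations have the same law.*

Both results separate entrywise censoring from all-or-nothing truncation. Under truncation to an unknown set of constant mass, functions of $k$ halfspaces and degree-$k$ polynomial thresholds can both be handled in time $d^{O(k)}/\varepsilon^2$ [VW26].

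### 1.2 OUR TECHNIQUES

**Reduction to pairs.** For self-censoring, [BDGW25] solve one bivariate truncation problem per pair. They point out that this fails for linear thresholding, where visibility depends on the other coordinates. We keep the reduction and change the bivariate problem. On $S_i\times S_j$, the observed density is a Gaussian density multiplied by an unknown weight, which is the conditional expectation of a function of $2k$ hidden signs. Our main technical result, Theorem 3.1, says that two such products cannot be very close on any set of noticeable mass unless their Gaussian factors are close.

**From a transcendental family to an algebraic one.** Belkin and Sinha [BS10] obtain polynomial sample bounds from real algebraic geometry when moments are polynomial in the parameters. Our weights are sums of orthant probabilities. They are transcendental, and they degenerate when thresholds merge or move to infinity. Identifiability alone therefore gives no polynomial rate.

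Along a line, however, the density solves a linear differential system with one unknown per face of the hyperplane arrangement. The coefficients are algebraic in $O(k^2)$ parameters, and only the initial values are transcendental. We discard distant faces and let the remaining initial values vary freely in a ball. In this larger family, and in its closure, $2^{O(k)}$ derivatives at one point still separate different Gaussian factors. A determinant identity eliminates the exponentially many initial values. Quantifier elimination over the $O(k^2)$ remaining variables then gives an inverse-polynomial separation.

**Lower bounds.** A rule with $\nu$ free parameters can cancel a small shift of the mean up to order $\nu$. A randomized function of $m$ signs has $2^m$ free parameters.

### 1.3 RELATED WORK

**Learning from truncated samples.** Known truncation sets were treated in [DGTZ18] and unknown ones in [KTZ19, LMZ24]. Liu, Sridharan, Steurer and Wiedmer [LSSW26] give optimal sample complexity for one unknown halfspace. The closest result to ours is that of Vári-Kakas and Wiedmer [VW26], mentioned above. Their method evaluates polynomials that vanish on the boundary of the truncation set, so it needs complete samples. Theorem 1.4 shows that their guarantee for polynomial thresholds cannot extend to our setting.

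**Learning from general missingness.** Algorithms for convex coarse data [FKKT21, KMZZZ26] apply to linear thresholding with known rule and known covariance. For unstructured entrywise MNAR contamination, Caramanis, Kalavasis and Kouridakis [CKK26] show that high accuracy requires exponentially many samples.

**Selection models.** Selection by one noisy threshold is Heckman's model [Hec79]. Song [Son26] proves sharp rates for its regression slopes in fixed dimension. Selection by an intersection of hidden thresholds gives the unified skew-normal family, whose full parameter vector is not identifiable [WAAG23]. We do not attempt to recover the rule.

**Tools.** Differential systems indexed by faces were used to compute orthant probabilities in [KT15]. Fact 2.2 is a simple case of Shidlovskii's lemma [Shi89]. Fact 2.3 is the standard sublevel estimate (see [CCW99]). Fact 2.4 concerns Chen's iterated integrals [Che77], and its proof follows the leading-word argument of [DDMS11].

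## 2 NOTATIONS AND PRELIMINARIES

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $g_{\mu,\Sigma}$ for the density of $\mathcal N(\mu,\Sigma)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Running time counts arithmetic operations, oracle queries and draws of standard random variables. All constants in $O(\cdot)$ are absolute.

**Fact 2.1** (Quantifier elimination [BPR06, Theorem 14.16]). *Let $\Xi=\{x\in\mathbb R:\exists\theta\in\mathbb R^m\ \mathcal F(\theta,x)\}$, where $\mathcal F$ is a Boolean combination of sign conditions on integer polynomials of degree at most $D\ge2$ and coefficient bit size at most $\tau$. Then $\Xi$ is defined by a Boolean combination of sign conditions on univariate integer polynomials of coefficient bit size $\tau D^{O(m)}$.*

If $\Xi$ is nonempty and bounded, its supremum is a root of one of these polynomials that is not identically zero. Cauchy's root bound then gives $\sup\Xi\le2^{\tau D^{O(m)}}$.

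The next three facts are proved in Appendix A.

**Fact 2.2.** *Let $u'=P(t)u$ be a linear system of dimension $m$, where the entries of $P$ are polynomials of degree at most one. Let $F$ be a linear combination, with constant coefficients, of the components of a solution. If $F^{(n)}(0)=0$ for $0\le n\le m^2$, then $F\equiv0$.*

**Fact 2.3.** *Suppose $F$ is smooth and $|F^{(n)}|\ge\lambda>0$ on a compact interval, where $n\ge1$. Then the part of the interval where $|F|\le\eta$ has measure at most $2n(\eta/\lambda)^{1/n}$.*

A *letter* is a function $\gamma(t)=e^{-(at+b)^2/2}$ with $a>0$ and $b\in\mathbb R$. For words in these letters, define
$$I_\emptyset=1,\qquad I_{\gamma w}(t)=\int_0^t\gamma(s)I_w(s)\,ds.$$
Let $\mathcal G$ be the real span of all the $I_w$. Let $\mathcal R$ be the ring of finite sums $\sum_q p_qe^{q}$, where $p_q$ and $q$ are real polynomials, $\deg q\le2$ and $q(0)=0$. As is standard, such a sum determines its coefficients $p_q$.

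**Fact 2.4.** *The functions $I_w$ are linearly independent over $\mathcal R$. In particular, if $e^Q\Psi=e^{\tilde Q}\tilde\Psi\not\equiv0$ with $\Psi,\tilde\Psi\in\mathcal G$ and $Q,\tilde Q$ polynomials of degree at most two, then $Q-\tilde Q$ is constant.*

## 3 STABILITY OF SELECTED GAUSSIANS

Let $(X,Z)$ be jointly Gaussian, with $X\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^2$ and $Z\in\mathbb R^r$. Let $B:\{0,1\}^r\to[0,1]$. We call
$$f(x)=g_{\mu,\Sigma}(x)\,\mathbb E\big[B(\mathbf 1[Z\le0])\mid X=x\big]$$
an *$r$-selected density*. Its total mass may be less than one. It is *$H$-bounded* if $\|\mu\|\le H$ and $H^{-1}I\preceq\Sigma\preceq HI$. Tildes denote the corresponding objects for a second such density.

**Theorem 3.1** (Stability). *For every $r\ge1$ there is $N=2^{O(r^3)}$ with the following property. Let $H\ge2$, and let $f,\tilde f$ be $H$-bounded $r$-selected densities with $\|\mu-\tilde\mu\|+\|\Sigma-\tilde\Sigma\|\ge1/H$. Then every Borel set $S$ with $\int_Sf\ge1/H$ satisfies*
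$$\int_S|f-\tilde f|\ge H^{-N}.$$

This section states the steps of the proof. The proofs are in Appendix B.

### 3.1 THE FACE SYSTEM

If $\operatorname{Cov}(Z\mid X)\succ0$, the restriction of $f$ to a line is a *line function*
$$F(t)=e^{Q(t)}\,\mathbb E\,B(\mathbf 1[Z(t)\le0]),\qquad Z(t)\sim\mathcal N(b+tc,\Gamma),$$
where $\deg Q\le2$ and $\Gamma\succ0$.

Let $\partial_jB=B|_{s_j=1}-B|_{s_j=0}$ and $\partial_J=\prod_{j\in J}\partial_j$. Write $\Gamma_J$ for the principal submatrix indexed by $J\subseteq[r]$, and put
$$q_J(t)=\tfrac12(b+tc)_J^\top\Gamma_J^{-1}(b+tc)_J,$$
$$p_J(t)=\mathbb E\big[\partial_JB(\mathbf 1[Z(t)\le0])\mid Z_J(t)=0\big],$$
$$u_J=(2\pi)^{-|J|/2}e^{Q-q_J}p_J.$$
Thus $q_\emptyset=0$ and $u_\emptyset=F$. For $j\notin J$, let $\ell_{J,j}(t)$ be the conditional mean of $Z_j(t)$ given $Z_J(t)=0$, divided by its conditional standard deviation. This is an affine function of $t$, and we denote its slope by $a_{J,j}$.

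**Lemma 3.2.** *We have $|u_J|\le e^{Q-q_J}$, and*
$$q_{J\cup j}=q_J+\tfrac12\ell_{J,j}^2,\tag{1}$$
$$u_J'=(Q'-q_J')u_J-\sum_{j\notin J}a_{J,j}\,u_{J\cup j}.\tag{2}$$

Consider the solution of (2) whose value at $0$ is the unit vector indexed by $J$. Let $T_{n,J}$ be the $n$th derivative at $0$ of its $\emptyset$-component. By linearity,
$$F^{(n)}(0)=\sum_JT_{n,J}\,u_J(0).\tag{3}$$

### 3.2 SEPARATION OF DERIVATIVES

Put $M=4^{r+1}$. We say that $F$ is *$L$-tame at $t_0$* if
$$\max\{e^{Q(t_0)},|Q'(t_0)|,|Q''|\}\le L\qquad\text{and}\qquad q_J''\le L\,q_J(t_0)\ \text{ for all }J.$$
The second condition permits arbitrarily sharp thresholds, provided $t_0$ is not too close to them. The next lemma shows that distant faces contribute little.

**Lemma 3.3.** *Let $L\ge2(M+1)(M+r+2)$, and let $F$ be $L$-tame at $0$. For $0\le n\le M+1$,*
$$|T_{n,J}\,u_J(0)|\le L^{2M+3}e^{-q_J(0)/2}\qquad\text{and}\qquad|F^{(n)}(0)|\le L^{2M+4}.$$

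**Lemma 3.4** (Separation). *There are integers $L_0,N_1=2^{O(r^3)}$ such that the following holds for every integer $L\ge L_0$. Suppose $F,\tilde F$ are $L$-tame at $t_0$, with $F(t_0)\ge1/L$ and $|Q'(t_0)-\tilde Q'(t_0)|\ge1/L$. Then*
$$\max_{0\le n\le M}|F^{(n)}(t_0)-\tilde F^{(n)}(t_0)|\ge L^{-N_1}.$$

To prove Theorem 3.1, we check these hypotheses on most of $S$ and apply Fact 2.3.

## 4 DISTRIBUTION LEARNING UNDER $k$-THRESHOLD MISSINGNESS

Fix $i\ne j$. On the event $\{i,j\in\mathbb S\}$, the pair $(y_i,y_j)$ has density $f\mathbf 1_S$. Here $S=S_i\times S_j$, and $f$ is the $r$-selected density with
$$r=2k,\qquad Z=(\mathbf z_i,\mathbf z_j),\qquad B(s,s')=\mathbb E_\omega[B_i(s,\omega)B_j(s',\omega)].$$

For an integer $1/\xi$, tile $[-1/\xi,1/\xi]^2$ by squares $C$ of side $\xi$, and let $\operatorname{hist}(f)=(\int_{C\cap S}f)_C$.

**Lemma 4.1** (Discretization). *Given $H\ge2$ and $\eta\in(0,1)$, we can choose $1/\xi=(rH/\eta)^{O(1)}$ and list $\xi^{-2^{O(r)}}$ candidate $H$-bounded $r$-selected densities so that:*

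1. *every $(H/2)$-bounded $r$-selected density is within $\eta/10$ of a candidate in $L^1$;*
2. *all $H$-bounded $r$-selected densities $f,\tilde f$ satisfy $\int_S|f-\tilde f|\le\|\operatorname{hist}(f)-\operatorname{hist}(\tilde f)\|_1+\eta/10$.*

**Algorithm 1** [`FitPair`]. Input: a pair $(i,j)$, accuracy $\varepsilon$ and failure probability $\delta$.

1. Draw $O(\alpha^{-1}\log(2/\delta))$ samples and keep those showing both coordinates. Rescale each coordinate affinely so that its empirical lower and upper quartiles are $0$ and $1$.
2. Set $H=\lceil100\kappa/(\alpha^2\varepsilon)\rceil$ and $\eta=H^{-N}$. Form the list of Lemma 4.1.
3. Estimate $\operatorname{hist}(f)$ from fresh samples, to $\ell_1$ error $\eta/10$.
4. Estimate each candidate's histogram to the same error, by simulating it and querying the oracle for $S$.
5. Select the candidate with the closest estimated histogram. Return its mean and covariance in the original scale.

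**Lemma 4.2.** *`FitPair` uses $(\kappa/\alpha\varepsilon)^{2^{O(k^3)}}\log(1/\delta)$ samples and time. With probability at least $1-\delta$, it meets the entrywise guarantees of Theorem 1.2 on coordinates $i,j$.*

The full algorithm runs `FitPair` on every pair, reusing the same samples. It reads each entry of $\hat\mu$ and $\hat\Sigma$ from one run that contains it. Appendix C proves the two lemmas and Theorem 1.2.

*Remark.* Suppose only that each single coordinate is seen with probability $\alpha$. Pairing it with an artificial, independent and always visible coordinate still recovers its mean and variance.

## 5 LOWER BOUNDS

The constructions use a *block* of $2m+2$ independent Gaussians of unit variance. It contains a target $y_0$, a selector, and two groups of $m$ helpers. Only $y_0$ may have nonzero mean. The selector is always seen, and two thresholds on it define three equally likely states.

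- In state $0$, all helpers are seen and $y_0$ is missing.
- In state $e\in\{1,2\}$, group $e$ is missing and the other group is seen. A rule applied to $y_0$ and group $e$ decides whether $y_0$ is seen.

The same rule is used in states $1$ and $2$. If it has $h$ thresholds, the block is a $(2h+2)$-threshold model. Let $\psi(y)$ be the probability that the rule accepts given $y_0=y$. The observed law of the block depends only on the function $\phi(y-\mathbb Ey_0)\psi(y)$.

Suppose the rule accepts with overall probability at least $1/2$. Then each coordinate is seen with probability at least $1/3$, and each pair within a block with probability at least $1/6$. Independent blocks therefore satisfy Assumption 1.1 with $\alpha=1/9$.

**Lemma 5.1.** *For either value of $\nu$ in Theorem 1.3, there are $m$ and $\theta,C>0$, depending only on $k$, with the following property. For each $\beta\in(0,1]$ there are two $k$-threshold blocks with $\psi\ge1/2$ and target means $0$ and $\theta\beta$, whose observed laws have KL divergence at most $C\beta^{2\nu}$. For the second value of $\nu$, the blocks use no seed.*

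Appendix D proves this lemma and Theorems 1.3 and 1.4.

## 6 DISCUSSION AND FUTURE WORK

A Gaussian can be learned in polynomial time under unknown piecewise-linear censoring of bounded complexity, while under piecewise-quadratic censoring it need not be identifiable. Our algorithm enumerates candidates and is not practical. For self-censoring, the polynomial in [BDGW25] is far smaller.

We have not determined the exact exponent, which lies between $2^{\lfloor k/2\rfloor-1}$ and $2^{O(k^3)}$. For deterministic rules our lower bound on it is only linear in $k$. The lower bounds also use the fact that the rule is unknown, and they leave open whether known rules admit an exponent independent of $k$.

## REFERENCES

[BDGW25] A. Bhattacharyya, C. Daskalakis, T. Gouleakis, Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.

[BPR06] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

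[BS10] M. Belkin, K. Sinha. Polynomial learning of distribution families. FOCS 2010.

[CCW99] A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 1999.

[Che77] K.-T. Chen. Iterated path integrals. *Bull. Amer. Math. Soc.*, 1977.

[CKK26] C. Caramanis, A. Kalavasis, A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

[DDMS11] M. Deneufchâtel, G. Duchamp, V. Hoang Ngoc Minh, A. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. CAI 2011.

[DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.

[FKKT21] D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Efficient algorithms for learning from coarse labels. COLT 2021.

[Hec79] J. Heckman. Sample selection bias as a specification error. *Econometrica*, 1979.

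[KMZZZ26] A. Kalavasis, A. Mehrotra, M. Zampetakis, F. Zhou, Z. Zhu. Mean estimation from coarse data: characterizations and efficient algorithms. arXiv:2602.23341.

[KT15] T. Koyama, A. Takemura. Calculation of orthant probabilities by the holonomic gradient method. *Japan J. Indust. Appl. Math.*, 2015.

[KTZ19] V. Kontonis, C. Tzamos, M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS 2019.

[LMZ24] J. Lee, A. Mehrotra, M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. FOCS 2024.

[LSSW26] H. Liu, D. N. Sridharan, D. Steurer, M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.

[Shi89] A. B. Shidlovskii. *Transcendental Numbers*. De Gruyter, 1989.

[Son26] Z. Song. Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

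[VW26] A. Vári-Kakas, M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.

[WAAG23] K. Wang, R. Arellano-Valle, A. Azzalini, M. Genton. On the non-identifiability of unified skew-normal distributions. arXiv:2304.10445.

## A DEFERRED PROOFS FROM SECTION 2

**Proof of Fact 2.2.** Write $F=\ell_0u$ with $\ell_0$ a constant row vector, and suppose $F\not\equiv0$. Let $s\le m$ be the dimension of the function space $\{\ell_0v:v'=Pv\}$. Choose a fundamental matrix $U$ with $\ell_0U=(F_1,\dots,F_s,0,\dots,0)$ and $F_1=F$. Both $U$ and $U^{-1}$ are entire.

Define $\ell_{n+1}=\ell_n'+\ell_nP$. Then $\deg\ell_n\le n$ and $(\ell_0U)^{(n)}=\ell_nU$. Hence the matrix with rows $\ell_0,\dots,\ell_{s-1}$ equals $WV$, where $W$ is the Wronskian matrix of $F_1,\dots,F_s$ and $V$ consists of the first $s$ rows of $U^{-1}$. The $F_i$ are analytic and linearly independent, so $\det W\not\equiv0$.

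Choose $s$ columns on which $V(0)$ is invertible. The corresponding minor of $WV$ is a nonzero polynomial of degree at most $\binom s2$, and it vanishes at $0$ to the same order as $\det W$. The first column of $W$ is $(F,\dots,F^{(s-1)})^\top$. Therefore $F$ vanishes to order at most $\binom s2+s-1<m^2$, a contradiction. ∎

**Proof of Fact 2.3.** Suppose the sublevel set has measure $m>0$. Pick points $t_0<\dots<t_n$ in it with consecutive gaps at least $m/n$. The mean value theorem for divided differences gives
$$\frac\lambda{n!}\le\sum_{i=0}^n\frac{\eta}{\prod_{j\ne i}|t_i-t_j|}\le\eta\Big(\frac nm\Big)^n\sum_{i=0}^n\frac1{i!(n-i)!}=\frac{\eta}{n!}\Big(\frac{2n}m\Big)^n.\qquad∎$$

**Proof of Fact 2.4.** We first show that a nonzero ideal of $\mathcal R$ closed under differentiation contains $1$. Take a nonzero element $\sum p_qe^q$ of the ideal, and multiply it by $e^{-q_0}$ for an exponent $q_0$ that occurs. Repeated differentiation kills the purely polynomial term. It kills no other term, since $p'+q'p\ne0$ whenever $p\ne0$ and $q'\ne0$. Repeating this until one term remains, we obtain a nonzero polynomial in the ideal, and then a nonzero constant.

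A linear relation involves finitely many letters, so fix a finite alphabet. Order its words by length and then lexicographically. On the free $\mathcal R$-module with basis $(X_w)$, define
$$D\Big(\sum_v\rho_vX_v\Big)=\sum_v\Big(\rho_v'+\sum_\gamma\rho_{\gamma v}\gamma\Big)X_v.$$
The map $X_w\mapsto I_w$ turns $D$ into differentiation, so its kernel $\mathcal K$ is closed under $D$.

Suppose $\mathcal K\ne0$. Let $w$ be the least word that is the largest word of some nonzero element of $\mathcal K$. Consider the elements of $\mathcal K$ supported on words at most $w$. Their $X_w$-coefficients form a nonzero ideal closed under differentiation. So one of them, $\zeta=\sum_{v\le w}\rho_vX_v$, has $\rho_w=1$. Since $I_\emptyset\neq0$, the word $w$ is nonempty, say $w=\gamma_0v_0$.

The element $D\zeta\in\mathcal K$ is supported on words below $w$, so $D\zeta=0$. Its coefficients at words of length $|w|$ show that $\rho_v$ is constant whenever $|v|=|w|$. Its coefficient at $v_0$ gives
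$$\rho_{v_0}'+\sum_\gamma\rho_{\gamma v_0}\gamma=0.$$
Write $\gamma_0=\gamma_0(0)e^q$. Distinct letters are not proportional, so comparing coefficients of $e^q$ gives $p'+q'p=-\gamma_0(0)\neq0$ for a polynomial $p$. This is impossible because $\deg q'=1$.

For the last assertion, write $\Psi=\sum c_wI_w$ and $\tilde\Psi=\sum\tilde c_wI_w$. Independence gives $c_we^Q=\tilde c_we^{\tilde Q}$ for all $w$, and some $c_w$ is nonzero. ∎

## B DEFERRED PROOFS FROM SECTION 3

### B.1 THE FACE SYSTEM

**Proof of Lemma 3.2.** The bound on $u_J$ follows from $|\partial_JB|\le2^{|J|}\le(2\pi)^{|J|/2}$. Equation (1) is the Schur complement formula for $\Gamma_{J\cup j}$.

Let $V$ be a nondegenerate Gaussian vector with mean $m$ and fixed covariance, and let $h$ be a function of its signs. Write $h=h|_{s_j=0}+s_j\partial_jh$, and note that $s_j=\mathbf 1[V_j-m_j\le-m_j]$. Differentiating in the upper limit of integration gives
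$$\frac{\partial}{\partial m_j}\mathbb Eh=-(\text{density of }V_j\text{ at }0)\cdot\mathbb E[\partial_jh\mid V_j=0].$$
Apply this with $h=\partial_JB$ to the conditional law of $Z_{[r]\setminus J}(t)$ given $Z_J(t)=0$. The chain rule yields
$$p_J'=-\sum_{j\notin J}a_{J,j}\,\phi(\ell_{J,j})\,p_{J\cup j}.$$
Combining this with (1) gives (2). ∎

**Proof of Lemma 3.3.** Fix $J$ and put $\rho=q_J(0)$. The solution defining $T_{n,J}$ is supported on the subsets $I\subseteq J$. For these subsets, (1) and tameness give $q_I(0)\le\rho$ and $q_I''\le L\rho$. Since $q_I$ is a nonnegative quadratic,
$$|q_I'(0)|\le\sqrt{2q_I''q_I(0)}\le L\rho.$$
Also $a_{I,j}^2\le q''_{I\cup j}\le L\rho$ when $I\cup j\subseteq J$.

The system on subsets of $J$ is thus $v'=(P_0+tP_1)v$, where the absolute row sums are at most $(r+1)L(1+\rho)$ for $P_0$ and at most $L(1+\rho)$ for $P_1$. Induction using
$$v^{(i+1)}(0)=P_0v^{(i)}(0)+iP_1v^{(i-1)}(0)$$
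gives $|T_{n,J}|\le((r+1+n)L(1+\rho))^n$. We also have $|u_J(0)|\le Le^{-\rho}$ and $(1+\rho)^ne^{-\rho/2}\le(2n)^n$, with $0^0=1$. Hence
$$|T_{n,J}u_J(0)|\le L\big(2n(r+1+n)L\big)^ne^{-\rho/2}\le L^{2M+3}e^{-\rho/2}.$$
Summing (3) over the $2^r\le L$ subsets gives the second bound. ∎

### B.2 SEPARATION OF DERIVATIVES

**Proof of Lemma 3.4.** Translate so that $t_0=0$.

*Step 1: the relaxation.* Let $\mathcal J=\{J:q_J(0)\le L\}$, and define $\tilde{\mathcal J}$ likewise. By (1), both families contain $\emptyset$ and are closed under taking subsets. They stay fixed for the rest of the proof.

Let $\theta$ collect the $O(r^2)$ real parameters $(Q'(0),Q'',b,c,\Gamma)$ and their counterparts with tildes. Let $\Theta$ be the set of $\theta$ that satisfy
$$\Gamma\succ0,\qquad|Q'(0)|,|Q''|\le L,\qquad q_J(0)\le L\ \text{ and }\ q_J''\le L^2\quad(J\in\mathcal J),$$
the same conditions with tildes, and $|Q'(0)-\tilde Q'(0)|\ge1/L$. The given pair $F,\tilde F$ defines a point $\theta^\circ\in\Theta$.

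Let $T(\theta)$ be the matrix with rows $n=0,\dots,M$ and with columns $(T_{n,J})_n$ for $J\in\mathcal J$ and $(-\tilde T_{n,J})_n$ for $J\in\tilde{\mathcal J}$. Put the column of $\emptyset\in\mathcal J$ first. Let $v^\circ$ list the corresponding values $u_J(0)/F(0)$ and $\tilde u_J(0)/F(0)$. Then $v_1^\circ=1$ and $\|v^\circ\|^2\le2^{r+1}L^4\le L^5$. By (3) and Lemma 3.3,
$$\big|F^{(n)}(0)-\tilde F^{(n)}(0)-F(0)\,(T(\theta^\circ)v^\circ)_n\big|\le L^{2M+4}e^{-L/2}.\tag{4}$$
Define
$$\Xi=\Big\{x\ge0:\ \exists\theta\in\Theta\ \ \min_{v:\,v_1=1}\big(\|v\|^2+x\|T(\theta)v\|^2\big)\le2L^5\Big\}.$$
This set contains $0$.

*Step 2: $\Xi$ is bounded.* Suppose not. Then there are $\theta_i\in\Theta$ and bounded vectors $v^{(i)}$, with first entry $1$, such that $T(\theta_i)v^{(i)}\to0$.

Normalize $Q(0)=\tilde Q(0)=0$, which does not affect $T$. The sequence $\theta_i$ itself may degenerate. However, by (1) and the definition of $\Theta$, the following polynomials have bounded coefficients: $Q$, the $q_J$ with $J\in\mathcal J$, the $\ell_{J,j}$ with $J\cup j\in\mathcal J$, and their counterparts with tildes. Pass to a subsequence along which these polynomials and the vectors $v^{(i)}$ converge. The limits satisfy (1) and $|Q'(0)-\tilde Q'(0)|\ge1/L$.

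Solve (2), restricted to $\mathcal J$ and to $\tilde{\mathcal J}$, with the limiting coefficients and with $\lim v^{(i)}$ as initial value. Call the solutions $(w_J)$ and $(\tilde w_J)$. The entries of $T$ are polynomials in the coefficients of these two systems. By continuity, the derivatives of $w_\emptyset-\tilde w_\emptyset$ of orders $0,\dots,M$ vanish at $0$. The combined system has dimension at most $2^{r+1}$, so Fact 2.2 gives $w_\emptyset\equiv\tilde w_\emptyset$. Moreover, $w_\emptyset(0)=1$.

By (1), the functions $\Psi_J=e^{q_J-Q}w_J$ satisfy
$$\Psi_J'=-\sum_{j\notin J,\ J\cup j\in\mathcal J}a_{J,j}\,e^{-\ell_{J,j}^2/2}\,\Psi_{J\cup j}.$$
In each term, either $a_{J,j}=0$ or $e^{-\ell_{J,j}^2/2}$ is a letter. Downward induction on $J$ gives $\Psi_J\in\mathcal G$, and likewise $\tilde\Psi_J\in\mathcal G$. Now $e^Q\Psi_\emptyset=e^{\tilde Q}\tilde\Psi_\emptyset\not\equiv0$, so Fact 2.4 forces $Q'=\tilde Q'$. This is a contradiction.

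*Step 3: $\Xi$ is defined with few variables.* Let $T_-$ be $T$ without its first column. For a positive definite matrix $G$, we have $\min_{v_1=1}v^\top Gv=1/(G^{-1})_{11}$. Cramer's rule and the identity $\det(I+AB)=\det(I+BA)$ give
$$\min_{v_1=1}\big(\|v\|^2+x\|Tv\|^2\big)=\frac{\det(I+xTT^\top)}{\det(I+xT_-T_-^\top)}.\tag{5}$$

We check that (5) is rational in $(\theta,x)$. Put $D_J=\det\Gamma_J$, with $D_\emptyset=1$, and $c_{j|J}=c_j-\Gamma_{jJ}\Gamma_J^{-1}c_J$. Then $a_{J,j}=c_{j|J}\sqrt{D_J/D_{J\cup j}}$. So the functions $u_J/\sqrt{D_J}$ satisfy (2) with $c_{j|J}$ in place of $a_{J,j}$.

It follows that $\sqrt{D_J}\,T_{n,J}$ is an integer polynomial of degree at most $n$ in the quantities $Q'(0)$, $Q''$, $q_I'(0)$, $q_I''$ and $c_{j|I}$. By the recurrence in the proof of Lemma 3.3, the absolute values of its coefficients sum to at most $(r+2+2n)^n$. Each of the last three quantities is an integer polynomial in $\theta$ of degree $O(r)$, divided by $D_I$. The square roots disappear from $TT^\top$ and $T_-T_-^\top$, because these are sums of outer products of columns with themselves.

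A common positive denominator for the entries of both matrices is $\prod_J(D_J\tilde D_J)^{2M+1}$, and the determinants in (5) have order $M+1$. After clearing denominators, the inequality defining $\Xi$ and the conditions defining $\Theta$ become sign conditions on integer polynomials in $(\theta,x)$ of degree $2^{O(r)}$. Their coefficients have bit size $2^{O(r)}\log L$, since the sum of absolute coefficients is submultiplicative.

*Step 4: conclusion.* Only $O(r^2)$ variables are quantified. Step 2 and Fact 2.1 give $\sup\Xi\le L^{N_0}$ for an integer $N_0=2^{O(r^3)}$ that does not depend on $L$, $\mathcal J$ or $\tilde{\mathcal J}$. In particular $2L^{N_0}\notin\Xi$, so
$$2L^{N_0}\|T(\theta^\circ)v^\circ\|^2>L^5.$$
Since $M+1\le L$, some entry of $T(\theta^\circ)v^\circ$ has absolute value at least $L^{-N_0}$.

Take $L_0$ to be a large constant multiple of $(N_0+M)^2$. For $L\ge L_0$, the right side of (4) is at most $\frac12L^{-N_0-1}$. Since $F(0)\ge1/L$, the lemma holds with $N_1=N_0+2$. ∎

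### B.3 PROOF OF THEOREM 3.1

*Reductions.* If some $Z_j$ is constant, absorb its sign into $B$ and replace it by an independent standard Gaussian that $B$ ignores. Then add independent $\mathcal N(0,s^2I)$ noise to $Z$. As $s\to0$ the signs converge almost surely, so the selected density converges in $L^1$. Do the same for $\tilde Z$. After doubling $H$, it therefore suffices to treat the case where both conditional covariances are positive definite.

Increasing $H$ weakens the hypotheses. At the cost of a factor $O(r^3)$ in $N$, we may assume that $H$ is an integer exceeding $L_0$ and $100M$.

*The logarithmic gradients differ.* Consider the affine map
$$\nabla\log g_{\mu,\Sigma}(x)-\nabla\log g_{\tilde\mu,\tilde\Sigma}(x)=Ax+h,$$
where $A=\tilde\Sigma^{-1}-\Sigma^{-1}$ and $h=\Sigma^{-1}\mu-\tilde\Sigma^{-1}\tilde\mu$. We have $\Sigma-\tilde\Sigma=\Sigma A\tilde\Sigma$ and $\mu-\tilde\mu=\Sigma(h+A\tilde\mu)$. If all entries of $A$ and $h$ were at most $H^{-4}$ in absolute value, the parameter distance would be at most $6H^{-2}<1/H$.

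So, after possibly swapping the two coordinates, $\Lambda(x)=(Ax+h)_1$ has a coefficient larger than $H^{-4}$ in absolute value. On each horizontal line, $f$ and $\tilde f$ are line functions of $t=x_1$, and $Q'-\tilde Q'=\Lambda$.

*A good subset of $S$.* Let $K=[-H^2,H^2]^2$. We have $f\le H$ everywhere, and Chebyshev's inequality gives $\int_{K^c}f\le8H^{-3}$. Obtain $E$ from $S\cap K$ by removing the following points.

- Points where $f<H^{-6}$. Their $f$-mass is at most $4H^{-2}$.
- Points where $|\Lambda|<H^{-13}$. If both slopes of $\Lambda$ are at most $H^{-7}$ in absolute value, its constant term exceeds $H^{-4}$ in absolute value, and $K$ has no such points. Otherwise their area is at most $4H^{-4}$.
- Points within distance $2H^{-6}$, along their horizontal line, of the minimizer of a nonconstant $q_J$ or $\tilde q_J$. Their area is at most $2^{r+4}H^{-4}$.

It follows that $\int_Ef\ge1/(2H)$, so $E$ has area at least $1/(2H^2)$.

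Put $L=H^{13}$. Consider a point within horizontal distance $H^{-6}$ of $E$. It is at distance at least $H^{-6}$ from all the minimizers on its line, so $q_J''\le2H^{12}q_J$ there. At such a point we also have $e^Q\le H$, $|Q'|\le3H^3$ and $|Q''|\le H$. The same bounds hold with tildes, so both line functions are $L$-tame there. At points of $E$, the other two hypotheses of Lemma 3.4 hold as well.

*From derivatives to mass.* Let $\Delta=f-\tilde f$. Cut each horizontal segment of $K$ into intervals of length $\ell=L^{-N_1-2M-5}$, and consider an interval that meets $E$. By Lemma 3.4, there is $n\le M$ such that $|\partial_1^n\Delta|\ge L^{-N_1}$ at one of its points. By Lemma 3.3, $|\partial_1^{n+1}\Delta|\le2L^{2M+4}$ on the whole interval. Hence $|\partial_1^n\Delta|\ge\lambda:=\frac12L^{-N_1}$ on the whole interval.

Put $\eta=\lambda(\ell/L)^M$. If $n=0$, no point of the interval has $|\Delta|\le\eta$. If $n\ge1$, Fact 2.3 shows that such points fill at most a fraction $2M/L$ of it. By Fubini's theorem, the set $\{x\in E:|\Delta(x)|\le\eta\}$ has area at most $8MH^4/L\le1/(4H^2)$. Therefore
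$$\int_S|f-\tilde f|\ge\frac{\eta}{4H^2}\ge H^{-O(M(N_1+M))}=H^{-2^{O(r^3)}}.\qquad∎$$

## C DEFERRED PROOFS FROM SECTION 4

**Proof of Lemma 4.1.** After absorbing constant signs into $B$, we can write the signs as $\mathbf 1[\langle v_j,W\rangle\le\tau_j]$. Here $W=(X,G)$, the vector $G\sim\mathcal N(0,I_r)$ is independent of $X$, and $\|v_j\|=1$.

For an $H$-bounded density, changing every entry of $\mu,\Sigma,v_j,\tau_j,B$ by $O(\xi)$ changes $f$ in $L^1$ by at most
$$(rH)^{O(1)}\sqrt\xi.\tag{6}$$
Indeed, changing $(\mu,\Sigma)$ costs at most the $L^1$ distance between the two Gaussian densities, which is $H^{O(1)}\xi$. Changing $B$ costs $O(\xi)$. A sign can flip only if $|\langle v_j,W\rangle-\tau_j|\le\sqrt\xi$, or if this expression moves by at least $\sqrt\xi$. The first event has probability at most $\sqrt{H\xi}$, because the variance is at least $1/H$. The second has probability at most $(rH)^{O(1)}\sqrt\xi$ by Markov's inequality. Clipping $\tau_j$ to $[-1/\xi,1/\xi]$ also costs at most (6).

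As candidates, take the $H$-bounded densities whose parameters are multiples of $\xi$, with $\|v_j\|\le2$ and $|\tau_j|\le1/\xi$. There are $2^r+O(r^2)$ parameters. For a suitable $1/\xi=(rH/\eta)^{O(1)}$, this gives the stated count and part 1.

For part 2, note that translating $f$ amounts to changing $\mu$ and the $\tau_j$. Let $\bar f$ be obtained by averaging $f$ over each square of the $\xi$-grid. Then
$$\|f-\bar f\|_1\le4\sup_{\|h\|_\infty\le\xi}\|f(\cdot+h)-f\|_1\le(rH)^{O(1)}\sqrt\xi.$$
The mass of $f$ outside $U=[-1/\xi,1/\xi]^2$ obeys the same bound. With $\Delta=f-\tilde f$, the function $\bar\Delta$ is constant on each square, so
$$\sum_C\Big|\int_{C\cap S}\Delta\Big|\ge\int_{S\cap U}|\bar\Delta|-\|\Delta-\bar\Delta\|_1\ge\int_{S\cap U}|\Delta|-2\|\Delta-\bar\Delta\|_1.$$
This proves part 2. ∎

**Proof of Lemma 4.2.** Consider one of the two coordinates, with mean $\mu$ and variance $\sigma^2$. Given that the pair is seen, its density is at most $1/\alpha$ times its Gaussian density. Let $x^-,x^+$ be its empirical quartiles. By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, with probability $1-\delta/2$ the conditional distribution function at $x^-$ and $x^+$ is within $1/8$ of $1/4$ and $3/4$, for both coordinates.

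On this event, $[x^-,x^+]$ has Gaussian mass at least $\alpha/4$, and each side of either endpoint has Gaussian mass at least $\alpha/8$. Hence $x^+-x^-\ge\alpha\sigma/2$, and Chebyshev's inequality gives $|x^\pm-\mu|\le3\sigma/\alpha$. After rescaling,
$$\alpha/6\le\sigma\le2/\alpha,\qquad|\mu|\le6/\alpha^2.$$
The eigenvalues of the pair's covariance then lie in $[\alpha^2/(36\kappa),\,8/\alpha^2]$. So the rescaled $f$ is $(H/2)$-bounded.

A histogram with $4\xi^{-4}$ cells can be estimated to $\ell_1$ error $\eta/10$, with failure probability $\delta'$, from $O((\xi^{-4}+\log(1/\delta'))/\eta^2)$ draws. A union bound over the candidates makes all the estimates accurate with probability $1-\delta/2$. The total cost is $H^{2^{O(r^3)}}\log(1/\delta)$.

By part 1 of Lemma 4.1, some candidate has estimated histogram distance at most $3\eta/10$. The selected candidate $\tilde f$ therefore has true histogram distance at most $5\eta/10$. Part 2 gives $\int_S|f-\tilde f|<\eta$. Since $\int_Sf\ge\alpha\ge1/H$, Theorem 3.1 implies
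$$\|\mu-\tilde\mu\|+\|\Sigma-\tilde\Sigma\|<1/H\le\varepsilon\alpha^2/100.$$
Both rescaled standard deviations are at least $\alpha/6$, so the entrywise guarantees hold. They are invariant under the rescaling. ∎

**Proof of Theorem 1.2.** Run `FitPair` on every pair with accuracy $\varepsilon'$ and failure probability $\delta/d^2$. With $\varepsilon'=\varepsilon$, a union bound gives the entrywise statement. For general $\varepsilon'$, the inequality $\Sigma^*\succeq\kappa^{-1}\operatorname{diag}(\Sigma^*)$ turns the entrywise bounds into
$$\|\Sigma^{*-1/2}(\hat\mu-\mu^*)\|\le\sqrt{\kappa d}\,\varepsilon',\qquad\|\Sigma^{*-1/2}\hat\Sigma\,\Sigma^{*-1/2}-I\|_F\le\kappa d\,\varepsilon'.$$
Take $\varepsilon'=\varepsilon/(10\kappa d)$. Then $\hat\Sigma\succ0$, and the formula for the KL divergence between Gaussians, together with Pinsker's inequality, bounds the total variation distance by $\varepsilon$. ∎

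## D DEFERRED PROOFS FROM SECTION 5

**Proof of Lemma 5.1.** We construct rules with $\psi(y)=\Psi_\lambda(\beta y)$, indexed by $\lambda$ in an open subset of $\mathbb R^\nu$. They will have three properties:

- $\Psi_\lambda\ge1/2$;
- the derivatives of $\Psi_\lambda$ up to order $\nu$ are bounded in terms of $k$;
- the map $\lambda\mapsto(\Psi_\lambda^{(j)}(0))_{0\le j<\nu}$ has invertible Jacobian.

*Deterministic rules.* Let $m=1$, and let $h$ be the hidden helper. For even $\nu$ and $0<\lambda_1<\dots<\lambda_\nu<1$, reject when $h+\beta y_0\in\bigcup_i(\lambda_{2i-1},\lambda_{2i}]$. Then
$$\Psi_\lambda(s)=1-\sum_{i=1}^\nu(-1)^i\Phi(\lambda_i-s)\ge1/2.$$
The Jacobian has entries $(-1)^{i+1}\mathrm{He}_j(\lambda_i)\phi(\lambda_i)$, where $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$. Its determinant is a nonzero multiple of a Vandermonde determinant. The block uses $2\nu+2\le k$ thresholds.

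*Randomized rules.* Let $m=\lfloor k/2\rfloor-1$ and $\nu=2^m$. With hidden helpers $h_1,\dots,h_m$, compute the signs $x_j=\mathbf 1[h_j+\beta y_0\le b+2^j]$, and accept with probability $\lambda_x\in(1/2,3/4)$. The block uses $2m+2\le k$ thresholds.

After an invertible linear change of $\lambda$, the function $\Psi_\lambda(s)$ is the general linear combination of the products $\prod_{j\in J}\Phi(b+2^j-s)$ over $J\subseteq[m]$. As $s\to\infty$, the logarithm of such a product is
$$-|J|s^2/2+s\sum_{j\in J}(b+2^j)+O(\log s).$$
Different sets $J$ give different orders of decay, so the products are linearly independent. They are analytic, so their Wronskian is nonzero at some point. Choose $b$ to move that point to $s=0$. The Jacobian is then invertible.

*Cancelling the shift.* In either family, fix a parameter $\lambda^0$. By the inverse function theorem, there is $\theta\in(0,1]$, depending only on $k$, with the following property. For every $\beta\le1$ there is a parameter $\lambda^1$ such that
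$$R(s)=e^{\theta s-\theta^2\beta^2/2}\,\Psi_{\lambda^1}(s)-\Psi_{\lambda^0}(s)$$
satisfies $R^{(j)}(0)=0$ for all $j<\nu$. Taylor's theorem gives $|R(s)|\le C_k|s|^\nu e^{|s|}$.

Use mean $0$ with rule $\lambda^0$, and mean $\theta\beta$ with rule $\lambda^1$. The densities of an accepted target differ by exactly $\phi(y)R(\beta y)$. In the first block, this density is at least $\phi(y)/2$, and the rejection probability is bounded below in terms of $k$. So the $\chi^2$ divergence of the second observed law from the first is at most $C\beta^{2\nu}$. This also bounds the KL divergence. ∎

**Proof of Theorem 1.3.** Take $p=\lfloor d/(2m+2)\rfloor$ independent blocks, with independent seeds. Let the remaining coordinates be standard and always visible. Set $\beta=10\varepsilon/(\theta\sqrt p)$, which is at most $1$ when $d\ge d_k$. Choose one of the two alternatives of Lemma 5.1 uniformly and independently for each block.

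Suppose the number of samples is at most $\beta^{-2\nu}/(50C)$. By Pinsker's inequality, changing one block changes the law of the data by at most $1/10$ in total variation. Every procedure therefore misidentifies at least $0.45p$ blocks in expectation.

Now round each target coordinate of $\hat\mu$ to the nearer of $0$ and $\theta\beta$. When $\|\hat\mu-\mu^*\|\le\varepsilon$, this misidentifies at most $4\varepsilon^2/(\theta\beta)^2=0.04p$ blocks. An estimator that succeeds with probability $2/3$ would thus misidentify at most $0.04p+p/3<0.45p$ blocks in expectation. This is a contradiction, so more than $\beta^{-2\nu}/(50C)\ge c_k(d/\varepsilon^2)^\nu$ samples are needed. ∎

**Proof of Theorem 1.4.** Use one block with $m=2$ and target mean $a\in\{-1/2,1/2\}$. With hidden helpers $h_1,h_2$, accept when $(y_0+a)^2\le h_1^2+h_2^2$. Then $\psi(y)=e^{-(y+a)^2/2}$, and
$$\phi(y-a)\psi(y)=(2\pi)^{-1/2}e^{-y^2-1/4}.$$
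This does not depend on the sign of $a$, so the two observed laws coincide. The acceptance probability is $e^{-1/4}/\sqrt2>1/2$, so Assumption 1.1 holds with $\alpha=1/9$. ∎
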